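\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{crlry}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmtn}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\DD}{\mathbb D}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\title{The price of not centring: exact asymptotic Bayes risks of monotone and stepwise multiple tests for equicorrelated normal statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Roy and Bhandari obtained asymptotically Bayes optimal tests under sparsity (ABOS) for equicorrelated normal statistics by subtracting the sample mean. We determine how much can be achieved without such an adjustment. We take a fixed correlation $\rho\in(0,1)$, normal signals on the verge of detectability, and a loss ratio that is subpolynomial in the signal proportion $p$. No procedure that is monotone in the two-sided p-values is then ABOS. Next we let $p$ be unknown in an interval and find the exact limiting minimax risk, per expected signal, of several classes of procedures. Each limit is the miss probability of a cutoff $\lambda\sqrt{2\log(1/p)}$. Unrestricted procedures have $\lambda=\sqrt{1-\rho}$ and monotone procedures have $\lambda=1$. If the interval is wide enough, a class containing all step-up, step-down and symmetric monotone closed testing procedures has $\lambda=\sqrt\rho+\sqrt{1-\rho}$, attained by step-down rules. For this class and such intervals, equicorrelation $1/2$ is least favourable among all noise distributions with standard normal marginals. The constant for step-up rules diverges as the interval widens. Even when $p$ is known, the Benjamini--Hochberg procedure at its best level has $\lambda=\sqrt{1+\sqrt\rho}$.
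\end{abstract}

\section{Introduction:}
Large studies in genomics, imaging and finance usually report one p-value for each hypothesis and pass the list to a multiple testing procedure. The frequentist procedures in common use, such as those of Bonferroni, Holm, Hochberg and \cite{BH95} (BH), are monotone: stronger evidence against some hypotheses never withdraws a rejection. A Bayesian judges a procedure by its expected loss, and under dependence the Bayes rule need not be monotone. If all the statistics are large together, it attributes this to common noise.

For independent statistics the two approaches agree to first order. \cite{BCFG11} showed that BH is asymptotically Bayes optimal under sparsity (ABOS), meaning that the ratio of its risk to that of the Bayes oracle tends to one, although BH is not told the proportion $p$ of signals. Extensions are given by \cite{NR12} and \cite{FB13}.

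\cite{RB22} carried this theory to equicorrelated normal statistics $X_i$ by working with $X_i-\bar X$. For one-factor models, \cite{GC26} found the first order risk of the oracle, showed that with equal loadings it is smaller than under independence, and proved ABOS for several procedures based on residuals. Less is known about unadjusted procedures. Stepwise rules can be inadmissible \citep{CS05,CSX09}, but this does not say how much risk they lose. \cite{FDR07} showed, by conditioning on the common factor, that one-sided BH at a fixed level falsely rejects a positive expected fraction of the hypotheses. Optimality among monotone procedures has been studied under other criteria by \cite{LRS05} and \cite{LD26}. We know of no earlier sharp lower bound on the sparse Bayes risk for the monotone or stepwise classes under correlation.

We prove such bounds and show that they are attained. Suppose $p$ is only known to lie in $[p_-,p_+]$, where $\log p_+/\log p_-\to s^2$. Thus $s=1$ covers known sparsity and small $s$ means a wide interval. Under Assumption \ref{A} below, the least worst-case risk per expected signal in each class converges to the probability of missing a signal with the cutoff $\lambda\sqrt{2\log(1/p)}$. With $a=\sqrt\rho$ and $b=\sqrt{1-\rho}$, the constants are as follows.
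\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class & $\lambda$ & Theorem\\ \hline
All procedures & $b$ & \ref{monvalue}\\
Monotone & $1$ & \ref{mon}, \ref{monvalue}\\
Regular, or step-down & $a+b$ if $s\le a/(a+b)$; \eqref{lsd} in general & \ref{reg}\\
Step-up & $b+a\sqrt{s^{-2}-1}$ if $s\le b$; $1/s$ otherwise & \ref{su}\\
BH at any level & $\sqrt{1+a/s^2}$ & \ref{bh}\\
Single cutoff & $1/s$ & \ref{ss}\\ \hline
\end{tabular}
\end{center}
The first row is the known oracle value and the last is elementary. The four rows between them are the contribution of this paper. Regular procedures (Definition \ref{classes}) include step-up, step-down and symmetric monotone closed testing procedures. The table shows that the optimality results of \cite{RB22} cannot be extended to the classical procedures on the original p-values, whatever critical values are used. It also shows that adaptation to sparsity, which is free under independence, has a price for these procedures.

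Section \ref{sec2} describes the model and the classes. Section \ref{sec3} proves a finite sample lower bound for monotone procedures and constructs a rule that attains it asymptotically. Section \ref{sec4} contains the main result, on regular procedures, followed by the results for step-up, Bonferroni and BH. Section \ref{sec5} is a discussion.

\section{Setup and assumptions:}\label{sec2}
We use the decomposition in \cite{RB22}, scaled so that a null statistic has variance one:
\begin{equation}\label{model}
X_i=aQ+b\xi_i+\tau\theta_i\zeta_i,\qquad i=1,\dots,m,\qquad a=\sqrt\rho,\quad b=\sqrt{1-\rho}.
\end{equation}
Here $Q,\xi_i,\zeta_i$ are $N(0,1)$, the $\theta_i$ are Bernoulli$(p)$, and all are independent. The small null effects allowed in that paper are absorbed in $b\xi_i$, so $\rho$ is the correlation of two null statistics. We test $H_{0i}:\theta_i=0$ against $H_{Ai}:\theta_i=1$. Put $Y_i=|X_i|$, with order statistics $Y_{(1)}\ge\dots\ge Y_{(m)}$. The p-values are $2\Pb(Y_i)$, where $\Pb=1-\Phi$.

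A procedure $\psi$ has $\psi_i=1$ when it rejects $H_{0i}$ and $\psi_i=0$ otherwise. Let $R,V,W$ be its numbers of rejections, false rejections and missed signals, and let $N=\sum_i\theta_i$. The two kinds of error cost $\delta_0$ and $\delta_A$. With $\delta=\delta_0/\delta_A$, the Bayes risk divided by $mp\delta_A$ is
\[
\cR_p(\psi)=\frac{\delta\,\EE_pV+\EE_pW}{mp}.
\]
Rejecting nothing has risk $1$.

\begin{defn}\label{classes}
Let $\psi$ be a function of $Y=(Y_1,\dots,Y_m)$, and compare vectors coordinatewise. We call $\psi$
\begin{itemize}
\item \emph{monotone} if $y\le y'$ implies $\psi(y)\le\psi(y')$;
\item \emph{symmetric} if permuting $y$ permutes $\psi(y)$ in the same way;
\item \emph{stable} if increasing only rejected coordinates of $y$ leaves $\psi(y)$ unchanged;
\item \emph{regular} if it has all three properties.
\end{itemize}
\end{defn}
Conditions similar to stability are used in selective inference \citep{BB14,BoH18}. Given constants $c_1\ge\dots\ge c_m$, the step-up and step-down procedures reject the $R$ largest $Y_i$, where respectively
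\[
R=\max\{k:Y_{(k)}\ge c_k\},\qquad R=\max\{k:Y_{(j)}\ge c_j\text{ for all }j\le k\},
\]
and $\max\emptyset=0$. When $R\ge1$, both reject exactly the $Y_i\ge c_R$. Both are regular. A closed testing procedure with symmetric monotone local tests is also regular. Indeed, when rejected coordinates are increased, intersections that contain one of them stay rejected and the other intersections are unaffected.

Write $t(p)=\sqrt{2\log(1/p)}$. All limits are as $m\to\infty$, and we usually omit the subscript $m$.

\begin{asmtn}\label{A}
The correlation $\rho\in(0,1)$ is fixed and $p$ lies in $\cP_m=[p_-,p_+]$, where
\begin{enumerate}
\item $p_+\to0$ and $\liminf mp_->0$;
\item $t(p_+)/t(p_-)\to s\in[0,1]$;
\item $\log\delta/\log p_+\to0$;
\item $\tau=\tau_m(p)$ satisfies $t(p)/\tau\to\kappa\in(0,\infty)$, uniformly on $\cP_m$.
\end{enumerate}
\end{asmtn}
Every sequence $p\in\cP_m$ then satisfies Assumption 1 of \cite{RB22} with $C=b^2\kappa^2$, and both sparsity regimes of that paper are allowed. For example, $\cP_m=[m^{-1},m^{-\beta}]$ has $s=\sqrt\beta$. A procedure may depend on $\rho$, $\delta$, $\cP_m$ and the function $\tau_m(\cdot)$, but not on $p$. For a class $\mathcal C$ of procedures, put
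\[
\cR^*(\mathcal C)=\inf_{\psi\in\mathcal C}\sup_{p\in\cP_m}\cR_p(\psi),\qquad \Psi(\lambda)=2\Phi(\kappa\lambda)-1,\quad\Psi(\infty)=1.
\]
Note that $\PP_p(Y_i<\lambda t(p)\mid\theta_i=1)\to\Psi(\lambda)$. Expressions with $s=0$ in a denominator are read as $\infty$.

We use two standard facts. For fixed $z\ge0$,
\begin{equation}\label{tail}
2\Pb(zt(p))\le p^{z^2},\qquad \Pb(zt(p))=p^{z^2+o(1)}\quad\text{as }p\to0.
\end{equation}
A sum $H$ of independent indicators with mean $\nu$ satisfies the Chernoff bounds
\begin{equation}\label{chern}
\PP(H\le\nu/2)\le e^{-\nu/8},\qquad\PP(H\ge h)\le2^{-h}\quad\text{for }h\ge6\nu.
\end{equation}
Upper bounds are proved along an arbitrary sequence $p\in\cP_m$, which makes them uniform. Since $\delta=p^{o(1)}$, the false rejections contribute $o(1)$ to $\cR_p$ whenever
\begin{equation}\label{negl}
\max_i\PP_p(\psi_i=1,\theta_i=0)=O(p^{1+c})\quad\text{for some }c>0.
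\end{equation}

\begin{lma}\label{order}
If $h$ is bounded and coordinatewise nondecreasing, then $\EE_p[h(Y)\mid Q=q]$ is a nondecreasing function of $|q|$.
\end{lma}
\begin{proof}
Given $Q=q$, the $Y_i$ are independent, and each is a mixture of laws $|N(aq,\sigma^2)|$ with weights free of $q$. These laws increase stochastically with $|q|$.
\end{proof}

\section{Failure of ABOS for monotone procedures:}\label{sec3}
Let $f_0,f_1$ be the densities of $N(0,1)$ and $N(0,1+\tau^2)$, and let $\omega=\delta(1-p)/p$. If the statistics were independent with the same marginals, the oracle risk would be $\cR_p^{\rm ind}=\int\min(\omega f_0,f_1)$. The first theorem says that a monotone procedure gains almost nothing from the correlation. It does not need Assumption \ref{A}.

\begin{thm}\label{mon}
For all $m\ge1$, $p,\rho\in(0,1)$ and $\delta,\tau>0$, every monotone procedure satisfies
\[
\cR_p(\psi)\ge\cR_p^{\rm ind}-\frac{4}{\tau\sqrt\rho}.
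\]
\end{thm}
\begin{proof}
Since $\cR_p^{\rm ind}\le1$, we may assume $\tau^2\ge3$. Fix $i$. Let $g(y,q)$ be the expectation of $\psi_i$ given $Q=q$ when its $i$th argument is held at $y$. By Lemma \ref{order}, $g$ is nondecreasing in $|q|$. Given $Q$, the other coordinates are independent of $(X_i,\theta_i)$, so
\[
g_l(x):=\EE[\psi_i\mid X_i=x,\theta_i=l]=\EE[g(|x|,Q)\mid X_i=x,\theta_i=l],\qquad l=0,1.
\]
The conditional law of $Q$ here is normal with variance at most one. Its mean is $ax$ if $l=0$ and $ax/(1+\tau^2)$ if $l=1$. Splitting at $|Q|=q_0:=a|x|/2$ gives
\[
g_0(x)\ge g(|x|,q_0)-\Pb(a|x|/2),\qquad g_1(x)\le g(|x|,q_0)+2\Pb(a|x|/4).
\]
Hence $g_0(x)+1-g_1(x)\ge1-3\Pb(a|x|/4)$. Using $f_1\le\phi(0)/\tau$,
\[
\int\{\omega f_0g_0+f_1(1-g_1)\}\ge\int\min(\omega f_0,f_1)(g_0+1-g_1)
\ge\cR_p^{\rm ind}-\frac{3\phi(0)}{\tau}\int_{\mathbb R}\Pb(a|x|/4)\,dx.
\]
The last integral equals $8\phi(0)/a$, and $24\phi(0)^2=12/\pi<4$. The average of the left side over $i$ is $\cR_p(\psi)$.
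\end{proof}

To attain this bound without knowing $p$, we estimate $p$ by a step-down count. Let ${\rm SD}(\lambda)$ be the step-down procedure with
\begin{equation}\label{crit}
c_j=\lambda\,t\big(\min(j/m,p_+)\big).
\end{equation}
Thresholds of this shape are familiar from adaptive sparse estimation and selection \citep{ABDJ06,BNST18}. Let $D$ be the number of rejections of ${\rm SD}(\lambda)$, and put $\hat p_\lambda=\min\{(D+1)/m,p_+\}$. Then $\hat p_\lambda$ is nondecreasing in $Y$, and ${\rm SD}(\lambda)$ rejects exactly the $Y_i\ge\lambda t(\hat p_\lambda)$.

\begin{lma}\label{pilot}
Let Assumption \ref{A} hold, and fix $\lambda>1$ and $\eps\in(0,1)$. Then
\[
\max_i\PP_p(\hat p_\lambda<p^{1+\eps}\mid\theta_i=1)\to0,\qquad
\PP_p(\hat p_\lambda>p^{1-\eps})=O\big(p^{(\lambda^2-1)(1-\eps)}\big).
\]
Both statements remain true if the noise $(aQ+b\xi_i)_i$ is replaced by any vector with $N(0,1)$ marginals that is independent of $(\theta,\zeta)$.
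\end{lma}
\begin{proof}
Condition on the noise and on $\theta_i=1$. The $Y_l$ are then independent, and each exceeds $c_j$ with probability at least $p\Pb(c_j/\tau)$. For $1\le j\le mp^{1+\eps}$ and large $m$,
\[
\frac{c_j^2}{\tau^2}=\frac{\lambda^2\{t(p)^2+2\log(mp/j)\}}{\tau^2}\le O(1)+\tfrac12\log(mp/j).
\]
Since $\inf_{z\ge0}e^{z^2}\Pb(z)>0$, the expected number of exceedances of $c_j$ is at least $c\,j(mp/j)^{1/2}\ge c\,jp^{-\eps/2}\ge2j$, for a constant $c>0$. By \eqref{chern}, the probability that $Y_{(j)}<c_j$ for some such $j$ is at most $\sum_{j\ge1}\exp(-cjp^{-\eps/2}/8)\to0$. Outside this event $D+1>mp^{1+\eps}$. This proves the first statement.

Let $k=\lfloor mp^{1-\eps}\rfloor$. Then $k/(mp)\to\infty$ and $\liminf kp^{\eps}>0$. If $\hat p_\lambda>p^{1-\eps}$, then $D\ge k$, so at least $k$ of the $Y_l$ are at least $c_k\ge\lambda\sqrt{1-\eps}\,t(p)$. Either $N\ge k/2$ or at least $k/2$ of these are nulls. By \eqref{chern}, \eqref{tail} and Markov's inequality, the probability is at most $2^{-k/2}+2mp^{\lambda^2(1-\eps)}/k$.
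\end{proof}

Letting $\eps\downarrow0$ in the first statement shows that, for any fixed $\ell>0$,
\begin{equation}\label{power}
\limsup\frac{\EE_pW}{mp}\le\Psi(\ell)\quad\text{for any procedure that rejects all }Y_i\ge\ell\,t(\hat p_\lambda).
\end{equation}

\begin{thm}\label{monvalue}
Under Assumption \ref{A},
\[
\cR^*(\text{all procedures})\to\Psi(\sqrt{1-\rho}),\qquad\cR^*(\text{monotone})\to\Psi(1).
\]
Along every sequence $p\in\cP_m$, the oracle risk tends to $\Psi(\sqrt{1-\rho})$ and no sequence of monotone procedures is ABOS, even if it may use $p$.
\end{thm}
\begin{proof}
For independent statistics with null law $N(0,\sigma^2)$ and alternative $N(0,\sigma^2+\tau^2)$, the Bayes rule has squared cutoff
\[
\sigma^2(1+\sigma^2/\tau^2)\{\log(1+\tau^2/\sigma^2)+2\log\omega\}=(\sigma^2+o(1))\,t(p)^2.
\]
Its miss probability therefore tends to $\Psi(\sigma)$. Taking $\sigma=1$ and using Theorem \ref{mon} gives the lower bound $\Psi(1)$ for monotone procedures. Revealing $Q$ can only reduce the Bayes risk, and leads to $\sigma=b$. This gives the lower bound $\Psi(b)$ for all procedures.

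For $\ell>1$, reject when $Y_i\ge\ell\,t(\hat p_2)$. This rule is monotone. By Lemma \ref{pilot},
\[
\PP_p(\psi_i=1,\theta_i=0)\le O(p^{3(1-\eps)})+p^{\ell^2(1-\eps)},
\]
which gives \eqref{negl} for small $\eps$. By \eqref{power}, the risk is at most $\Psi(\ell)+o(1)$. Let $\ell\downarrow1$.

For $\ell>b$, reject when $|X_i-\bar X|\ge\ell\,t(\hat p_2)$. Given $\theta$, the variable $X_i-\bar X$ is centred normal. Its variance is at most $b^2+\tau^2/m=b^2+o(1)$ if $\theta_i=0$, and at least $\tau^2(1-1/m)^2$ if $\theta_i=1$. So Lemma \ref{pilot} again gives \eqref{negl} and a miss probability of at most $\Psi(\ell)+o(1)$. Let $\ell\downarrow b$.
\end{proof}

\section{Exact risks of regular and stepwise procedures:}\label{sec4}
The monotone rule just constructed is not stable, since it uses the sizes of rejected statistics to set the threshold. We now show that regular procedures must pay more when $s<1$.

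The constants come from the quarter disc $\DD=\{(x,z)\in[0,\infty)^2:x^2+z^2\le1\}$. The event that $Q\ge xt(p)$ and $\xi_i\ge zt(p)$ has probability $p^{x^2+z^2+o(1)}$. A false rejection on this event is affordable if $(x,z)$ is outside $\DD$, and is not affordable if $(x,z)$ is in its interior. The next two lemmas, both under Assumption \ref{A}, make this precise.

\begin{lma}\label{up}
Fix $\eps\in(0,1)$, and put $k=\lfloor mp^{1-\eps}\rfloor$ and $t=t(p)$.
\begin{enumerate}
\item[(a)] Outside an event of probability $O(p^2)$, we have $Y_{(j)}\le a|Q|+b\,t(j/m)+3$ for all $k\le j\le m$.
\item[(b)] Let $K\subset[0,\infty)^2$ be a fixed closed set disjoint from $\DD$. The probability that $(|Q|/t,z)\in K$ for some $0\le z\le|\xi_i|/t$ is at most $p^{1+c}$, for some $c>0$.
\end{enumerate}
\end{lma}
\begin{proof}
For $j\ge k$ and large $m$, the number of $l$ with $\theta_l=1$ or $|\xi_l|>t(j/m)+3$ has mean at most $mp+je^{-9/2}\le j/6$. By \eqref{chern} it is at least $j$ with probability at most $2^{-j}$. Summing over $j\ge k$ proves (a). For (b), there is $c>0$ with $x^2+z^2\ge1+c$ on $K$, and $\PP(Q^2+\xi_i^2\ge(1+c)t^2)=p^{1+c}$.
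\end{proof}

\begin{lma}\label{low}
Fix $x,z>0$ with $x^2+z^2<1$. Put $t=t(p_-)$ and
\[
B=\{i:\theta_i=0,\ \xi_i\ge zt\},\qquad n_0=\lceil m\Pb(zt)/2\rceil=mp_-^{z^2+o(1)}.
\]
Suppose that, for some $\eta>0$ and all large $m$,
\[
\PP_{p_-}(\psi\text{ rejects all of }B\mid Q=q)\ge\eta\qquad\text{for all }q\in[xt,xt+1].
\]
Then $\cR_{p_-}(\psi)\to\infty$. In particular, this holds for a step-up procedure with $c_{n_0}\le(ax+bz)t$.
\end{lma}
\begin{proof}
The variable $|B|$ is binomial and independent of $Q$, with mean $(2+o(1))n_0\to\infty$. So $\PP(|B|\ge n_0)\to1$, and
\[
\EE_{p_-}V\ge(\eta-o(1))\,n_0\,\PP(xt\le Q\le xt+1)=mp_-^{x^2+z^2+o(1)}.
\]
Since $\delta=p_-^{o(1)}$, the risk diverges. For the last statement, suppose $Q\ge xt$ and $|B|\ge n_0$. Then $Y_i\ge(ax+bz)t\ge c_{n_0}$ for all $i\in B$. Hence $R\ge n_0$ and all of $B$ is rejected.
\end{proof}

Define
\begin{equation}\label{lsd}
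\lambda_{\rm sd}=\max_{(x,z)\in\DD}\ \min\Big\{ax+b,\ \frac{ax+bz}{s}\Big\}.
\end{equation}
Clearly $\lambda_{\rm sd}\le\min(a+b,1/s)$. The points $(1,0)$ and $(a,b)$ show that
\[
\lambda_{\rm sd}=a+b\quad\text{if }s\le\frac a{a+b},\qquad\lambda_{\rm sd}=\frac1s\quad\text{if }s\ge\frac1{a^2+b}.
\]
Since $a^2+b>1$, the point $(a,b)$ also shows that $\lambda_{\rm sd}>1$ whenever $s<1$.

\begin{thm}\label{reg}
Under Assumption \ref{A}, both $\cR^*(\text{regular})$ and $\cR^*(\text{step-down})$ converge to $\Psi(\lambda_{\rm sd})$.
\end{thm}
\begin{proof}
\emph{Upper bound for step-down procedures.} Take $\lambda>\lambda'>\lambda_{\rm sd}$ and define $\eps$ by $\lambda\sqrt{1-\eps}=\lambda'$. By \eqref{power}, it suffices to prove \eqref{negl} for ${\rm SD}(\lambda)$. Use the notation of Lemma \ref{up} and assume the inequalities in its part (a). Suppose the null $i$ is rejected.

If $R<k$, then $Y_i\ge c_k\ge\lambda't$. This has probability at most $p^{\lambda'^2}$, and $\lambda'>1$. If $R\ge k$, then $Y_{(k)}\ge c_k$ and $Y_i\ge\lambda t(p_+)$. For large $m$ we have $b\,t(k/m)+3\le bt$ and $\lambda t(p_+)\ge\lambda'st$. So $(x,z)=(|Q|,|\xi_i|)/t$ satisfies
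\[
ax+b\ge\lambda',\qquad ax+bz\ge\lambda's.
\]
These inequalities define a closed set disjoint from $\DD$, and Lemma \ref{up}(b) gives \eqref{negl}.

\medskip
\emph{Lower bound for regular procedures.} A procedure that works at every sparsity level must, for each $k$ in a long range, make more than $k$ rejections on some ordinary data set containing about $k$ large values. We show that a single data set with large $Q$ dominates all of these data sets beyond rank $k$. Stability then forces the rejections to run through the whole range.

If $s=1$, then $\lambda_{\rm sd}=1$ and Theorem \ref{monvalue} applies. The case $s=0$ follows from the case of small positive $s$ by decreasing $p_+$. So let $0<s<1$. Replacing $p_-$ by $p_-\log(1/p_-)$ shrinks $\cP_m$ without changing $s$, so we may assume $mp_-\to\infty$. From now on $t=t(p_-)$.

Suppose that, along a subsequence, regular procedures satisfy $\sup_p\cR_p(\psi)\le\Psi(\lambda_0)$ with $\lambda_0<\lambda_{\rm sd}$. Fix $\lambda$ with $\max(1,\lambda_0)<\lambda<\lambda_{\rm sd}$. By \eqref{lsd} there are $x,z>0$ with
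\begin{equation}\label{xz}
x^2+z^2<1,\qquad ax+b>\lambda,\qquad ax+bz>\lambda s.
\end{equation}
We need three lemmas. Call a vector \emph{ordered} if its coordinates are nonincreasing, and write $R(y)$ for the number of rejections at $y$.

\begin{lma}\label{chain}
Let $\psi$ be regular and let $y$ be ordered, with $R(y)=n<m$. There is no pair of an ordered vector $w$ and an integer $0\le k\le n$ such that
\[
R(w)\ge k+1,\qquad w_{k+1}\le y_{n+1},\qquad w_j\le y_j\ \text{ for all }j>n.
\]
\end{lma}
\begin{proof}
Suppose $\psi_i(v)=1$ and $v_j\ge v_i$. Raising $v_i$ to $v_j$ does not change $\psi$, and symmetry then gives $\psi_j(v)=1$. So at an ordered vector the rejected indices are $1,\dots,R$.

Suppose $w$ and $k$ exist. Obtain $y'$ by raising the first $n$ coordinates of $y$ to $\max(y_1,w_1)$. By stability, $\psi_{n+1}(y')=0$. Obtain $w'$ by exchanging coordinates $k+1$ and $n+1$ of $w$. By symmetry, $\psi_{n+1}(w')=1$. But $w'\le y'$, which contradicts monotonicity.
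\end{proof}

For $v>0$ let $S_{p,q}(v)=\PP_p(Y_1>v\mid Q=q)$, and let $O_{p,q}=S_{p,q}/(1-S_{p,q})$ be the corresponding odds. This function is strictly decreasing. Given $M>1$, call an ordered vector $y$ with positive coordinates \emph{$(p,q)$-typical} if
\[
\frac1M\,\frac{j}{m+1-j}\le O_{p,q}(y_j)\le M\,\frac{j}{m+1-j}\qquad\text{for }j=1,\dots,m.
\]

\begin{lma}\label{typ}
Let $\eta>0$. If $M$ is large enough, depending only on $\eta$, then $(Y_{(1)},\dots,Y_{(m)})$ is $(p,q)$-typical with probability at least $1-\eta$ under $\PP_p(\,\cdot\mid Q=q)$.
\end{lma}
\begin{proof}
The $S_{p,q}(Y_{(j)})$ are increasing uniform order statistics. So the $O_{p,q}(Y_{(j)})$ have the joint law of $(E_1+\dots+E_j)/(E_{j+1}+\dots+E_{m+1})$, with independent standard exponential $E_l$. By the strong law, the supremum and infimum of $(E_1+\dots+E_j)/j$ over all $j\ge1$ lie in $(0,\infty)$ almost surely. For large $M$ both lie in $[M^{-1/2},M^{1/2}]$ with probability at least $1-\eta/2$. Apply this to the numerators and, in reverse order, to the denominators.
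\end{proof}

\begin{lma}\label{dom}
Fix $M$. For all large $m$, the following holds for every $p\in\cP_m$, $q\in[xt,xt+1]$ and $|q'|\le M$. If $y$ is $(p_-,q)$-typical, $w$ is $(p,q')$-typical and $w_j\le\lambda t(p)$, then $w_j\le y_j$.
\end{lma}
\begin{proof}
Write $S=S_{p_-,q}$, $S'=S_{p,q'}$, $F=1-S$ and $F'=1-S'$. We claim that
\begin{equation}\label{odds}
\frac{O_{p_-,q}(v)}{O_{p,q'}(v)}=\frac{S(v)}{S'(v)}\,\frac{F'(v)}{F(v)}\to\infty,
\end{equation}
uniformly in $p,q,q'$ and $0<v\le\lambda t(p)$. Once this ratio exceeds $M^2$, typicality gives
\[
O_{p_-,q}(w_j)\ge M^2O_{p,q'}(w_j)\ge\frac{Mj}{m+1-j}\ge O_{p_-,q}(y_j),
\]
and so $w_j\le y_j$. To prove \eqref{odds}, put $v_0=axt/2$.

Suppose $v\le v_0$. On $[0,v_0]$ the density of $F$ is at most $2\phi(v_0/b)/b+p_-/\tau(p_-)=o(1/t)$. So $F(v)=o(1)\,v/v_0$, and $S(v)\to1$. On the other hand, $F'(v)\ge c\min(v,1)\ge c\,v/v_0$, where $c>0$ depends only on $M$ and $\rho$. This gives \eqref{odds}.

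Suppose $v_0<v\le\lambda t(p)$. Then $F'(v)\to1$, and
\[
S(v)\ge\tfrac12\Pb\Big(\frac{v-axt}b\Big),\qquad S'(v)\le p+2\Pb\Big(\frac{v-aM}b\Big).
\]
Since $t\ge t(p)$, we have $(v-axt)/b\le t(p)(\lambda-ax)/b$. By \eqref{xz}, $(\lambda-ax)/b<1$. So $S(v)/p\to\infty$ by \eqref{tail}. Since $\Pb$ is log-concave, the ratio $\Pb((v-axt)/b)/\Pb((v-aM)/b)$ is nondecreasing in $v$ for large $m$. At $v=v_0$ its numerator tends to one and its denominator to zero. Hence $S(v)/S'(v)\to\infty$, and \eqref{odds} follows.
\end{proof}

We return to the proof of the theorem. Fix $\gamma$ with $1-\Psi(\lambda)<\gamma<1-\Psi(\lambda_0)$. The number of true rejections is at most $\min(N,R)$, and its mean is at least $(1-\Psi(\lambda_0))mp$. Therefore
\[
(1-\Psi(\lambda_0))\,mp\le\gamma mp+\{\EE_pN^2\;\PP_p(R>\gamma mp)\}^{1/2}.
\]
As $\EE_pN^2\le2(mp)^2$ for large $m$, there is a constant $\eta>0$ with
\begin{equation}\label{many}
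\PP_p(R>\gamma mp)\ge4\eta\qquad\text{for all }p\in\cP_m.
\end{equation}
Choose $M$ as in Lemma \ref{typ}, and so large that $\PP(|Q|>M)\le\eta$. Given $Q=q'$ with $|q'|\le M$, the number of $Y_i>\lambda t(p)$ is binomial with mean $(1-\Psi(\lambda)+o(1))mp$. Here the nulls contribute $o(mp)$ because $\lambda>b$. By Chebyshev's inequality, this number is at most $\gamma mp$ with probability tending to one, uniformly in $p$ and $q'$.

Put $k_-=\lceil\gamma mp_-\rceil$ and $k_+=\lfloor\gamma mp_+\rfloor$. For each integer $k\in[k_-,k_+]$ let $\pi_k=k/(\gamma m)\in\cP_m$. Under $\PP_{\pi_k}$, the events just described and typicality hold together with probability at least $2\eta-o(1)>0$. So for large $m$ there is, for each such $k$, an ordered vector $w^k$ with
\begin{equation}\label{wit}
R(w^k)\ge k+1,\qquad w^k_{k+1}\le\lambda t(\pi_k),\qquad w^k\text{ is $(\pi_k,q')$-typical for some }|q'|\le M.
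\end{equation}

Now work under $\PP_{p_-}$. By \eqref{many}, some $|q'|\le M$ has $\PP(R\ge k_-\mid Q=q')\ge3\eta$. By Lemma \ref{order}, the same bound holds for every $q\in[xt,xt+1]$. Given $Q=q$, with probability at least $2\eta$ the ordered data $y$ are therefore $(p_-,q)$-typical and have $n:=R(y)\ge k_-$. On this event, \eqref{wit} and Lemma \ref{dom} give
\[
w_j^k\le y_j\qquad\text{for all }k\in[k_-,k_+]\text{ and all }j>k.
\]
If $n\le k_+$, the pair $(w^n,n)$ contradicts Lemma \ref{chain}. So $n>k_+$. If $n<m$ and $y_{n+1}\ge\lambda t(\pi_{k_+})$, the pair $(w^{k_+},k_+)$ contradicts the same lemma. Hence every $Y_i\ge\lambda t(\pi_{k_+})$ is rejected.

Finally, $\lambda t(\pi_{k_+})=(\lambda s+o(1))t<(ax+bz)t$ by \eqref{xz}. So all of the set $B$ in Lemma \ref{low} is rejected. That lemma gives $\cR_{p_-}(\psi)\to\infty$, a contradiction.
\end{proof}

The constant $a+b$ is largest at $\rho=1/2$, where it equals $\sqrt2$. No other form of dependence gives a larger constant.

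\begin{crlry}\label{lfc}
Let conditions 1--4 of Assumption \ref{A} hold. For any noise vectors with $N(0,1)$ marginals, independent of $(\theta,\zeta)$, and any $\lambda>\sqrt2$,
\[
\limsup\ \sup_{p\in\cP_m}\cR_p({\rm SD}(\lambda))\le\Psi(\lambda).
\]
If $s\le1/2$, then $\cR^*(\text{regular})\to\Psi(\sqrt2)$ for equicorrelated normal noise with $\rho=1/2$. This noise is then asymptotically least favourable for the regular class.
\end{crlry}
\begin{proof}
By Lemma \ref{pilot}, $\PP_p(\psi_i=1,\theta_i=0)\le O(p^{(\lambda^2-1)(1-\eps)})+p^{\lambda^2(1-\eps)}$. This gives \eqref{negl} for small $\eps$, and \eqref{power} bounds the missed signals. The second statement is Theorem \ref{reg} with $a=b$.
\end{proof}

\subsection{Step-up procedures:}
Define
\[
\lambda_{\rm su}=\begin{cases}b+a\sqrt{s^{-2}-1},&s\le b,\\ 1/s,&s\ge b.\end{cases}
\]
For $s>0$,
\begin{equation}\label{lsu}
\lambda_{\rm su}=\max_{(x,z)\in\DD,\ z\le s}\frac{ax+bz}s=\max_{(x,z)\in\DD}\frac{ax+bz}{\max(z,s)}.
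\end{equation}
The first equality holds because $a\sqrt{1-z^2}+bz$ increases on $[0,b]$ to its maximum $1$. The second holds because a point with $z>s$ can be scaled by $s/z$ without changing the ratio.

\begin{thm}\label{su}
Under Assumption \ref{A}, $\cR^*(\text{step-up})\to\Psi(\lambda_{\rm su})$. In particular, if $s=0$, no step-up procedure has a smaller limiting worst-case risk than the rule that rejects nothing.
\end{thm}
\begin{proof}
Critical values tending to infinity show that $\cR^*(\text{step-up})\le1$. So the case $s=0$ follows from the others by decreasing $p_+$. Let $s>0$.

For the upper bound, take $\lambda>\lambda'>\lambda_{\rm su}\ge1$ with $\lambda\sqrt{1-\eps}=\lambda'$, and use the critical values \eqref{crit}. The step-up procedure rejects whatever ${\rm SD}(\lambda)$ rejects, so \eqref{power} applies. Use the notation and the inequalities of Lemma \ref{up}(a), and suppose the null $i$ is rejected. If $R<k$, then $Y_i\ge\lambda't$, which has probability at most $p^{\lambda'^2}$. If $R\ge k$, put
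\[
x=|Q|/t,\qquad z=\min\{|\xi_i|,\,t(R/m)\}/t\le1.
\]
From $Y_i\ge c_R$ and $Y_{(R)}\ge c_R$ we get
\begin{equation}\label{cross}
ax+bz\ge(c_R-3)/t.
\end{equation}
For large $m$ this gives $ax+bz\ge\lambda'\max(z,s)$. By \eqref{lsu} and Lemma \ref{up}(b), \eqref{negl} holds.

For the lower bound, suppose that $\sup_p\cR_p(\psi)\le\Psi(\lambda_0)$ along a subsequence, and let $\lambda>\lambda_0$. We claim that for every $\eps\in(0,1)$ and all large $m$ in the subsequence,
\begin{equation}\label{small}
c_k<\lambda t(p_+),\qquad\text{where }k=\lfloor mp_+^{1-\eps}\rfloor.
\end{equation}
Under $p=p_+$ we have $\EE R\le(1+1/\delta)mp_+$, so $\PP(R>k)\to0$. Since $\EE N^2=O((mp_+)^2)$, it follows that $\EE[N\mathbf 1\{R>k\}]=o(mp_+)$. If \eqref{small} failed infinitely often, every signal with $Y_i<\lambda t(p_+)$ would be missed on $\{R\le k\}$. This would give $\cR_{p_+}(\psi)\ge\Psi(\lambda)-o(1)$, which proves the claim.

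Suppose now that $\lambda_0<\lambda<\lambda_{\rm su}$. By \eqref{lsu} there are $x>0$ and $0<z<s$ with $x^2+z^2<1$ and $ax+bz>\lambda s$. Choose $\eps$ with $z^2<s^2(1-\eps)$. In Lemma \ref{low} we then have $n_0\ge k$ for large $m$, so $c_{n_0}<\lambda t(p_+)\le(ax+bz)t(p_-)$. Hence $\cR_{p_-}(\psi)\to\infty$, a contradiction.
\end{proof}

\subsection{Single cutoffs and the Bonferroni correction:}
A single cutoff procedure rejects when $Y_i\ge c$. The Bonferroni correction at any level is of this form, so the following lower bound applies to it.

\begin{thm}\label{ss}
Under Assumption \ref{A}, $\cR^*(\text{single cutoff})\to\Psi(1/s)$.
\end{thm}
\begin{proof}
The cutoff $(1+\eps)t(p_-)$ satisfies \eqref{negl}, and its miss probability is at most $\Psi((1+\eps)/s)+o(1)$. Conversely, fix $\lambda<1/s$. If $c\ge\lambda t(p_+)$, then $\cR_{p_+}\ge\Psi(\lambda)-o(1)$. If $c<\lambda t(p_+)$, then $\cR_{p_-}\ge p_-^{\lambda^2s^2-1+o(1)}\to\infty$.
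\end{proof}

\subsection{The BH procedure:}
BH at level $\alpha\in(0,1)$ is the step-up procedure with $2\Pb(c_j)=\alpha j/m$. By \eqref{tail}, $c_j\le t(\alpha j/m)$. If $\alpha\to0$, then also $c_j/t(\alpha j/m)\to1$ uniformly in $j$. The infimum in $\cR^*(\text{BH})$ is over the level.

\begin{thm}\label{bh}
Under Assumption \ref{A},
\[
\cR^*(\text{BH})\to\Psi\Big(\sqrt{1+\sqrt\rho/s^2}\,\Big).
\]
Moreover, if $\alpha\ge p_-^A$ for some fixed $0<A<\sqrt\rho$, then the risk $\cR_{p_-}$ of BH tends to infinity.
\end{thm}
\begin{proof}
The quadratic form $(ax+bz)^2-z^2$ has eigenvalues $\pm a$, and $(1+a,b)$ is an eigenvector for $a$. Therefore
\begin{equation}\label{eig}
\max_{(x,z)\in\DD}\{(ax+bz)^2-z^2\}=a.
\end{equation}
Let $\alpha\ge p_-^A$ with $A<a$. Choose $x,z>0$ with $x^2+z^2<1$ and $(ax+bz)^2>A+z^2$. For large $m$,
\[
c_{n_0}\le t(\alpha n_0/m)\le\big(\sqrt{A+z^2}+o(1)\big)t(p_-)\le(ax+bz)t(p_-).
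\]
Lemma \ref{low} proves the second statement.

Suppose that $\sup_p\cR_p\le\Psi(\lambda_0)$ along a subsequence, where $\lambda_0<\lambda<\sqrt{1+a/s^2}$. The proof of \eqref{small} applies for every $s$, and gives $\alpha k/m>2\Pb(\lambda t(p_+))$. Hence
\[
\alpha\ge p_+^{\lambda^2-1+\eps+o(1)}=p_-^{s^2(\lambda^2-1+\eps)+o(1)}.
\]
For small $\eps$ we have $s^2(\lambda^2-1+\eps)<a$, and the second statement gives a contradiction. This proves the lower bound.

If $s=0$, the upper bound follows by letting $\alpha\downarrow0$. Otherwise take $\alpha=p_-^A$ with $A>a$, and $\lambda>\sqrt{1+A/s^2}$. For large $m$ and all $j$,
\[
c_j^2\le A\,t(p_-)^2+t(j/m)^2\le\lambda^2\,t\big(\min(j/m,p_+)\big)^2.
\]
So BH rejects whatever ${\rm SD}(\lambda)$ rejects, and \eqref{power} applies. It remains to prove \eqref{negl}. Fix $A'\in(a,A)$, apply Lemma \ref{up} with $\eps<a$, and suppose the null $i$ is rejected. Uniformly in $j$,
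\[
c_j^2\ge(1-o(1))\{At^2+t(j/m)^2\},\qquad t=t(p).
\]
If $R<k$, then $Y_i\ge t\sqrt{A'+1-\eps}$ for large $m$, which has probability at most $p^{1+A'-\eps}$. If $R\ge k$, then \eqref{cross} gives $(ax+bz)^2\ge A'+z^2$ for large $m$. By \eqref{eig} and Lemma \ref{up}(b), \eqref{negl} holds. Let $\lambda\downarrow\sqrt{1+A/s^2}$ and $A\downarrow a$.
\end{proof}

\section{Discussion:}\label{sec5}
The differences between the classes can be large. Take $\rho=1/2$, $\kappa=1$ and $\cP_m=[m^{-1},m^{-1/4}]$. The limiting proportion of signals that can be guaranteed, $1-\Psi(\lambda)$, is about $48\%$ with centring. It is $32\%$ for monotone procedures, $16\%$ for regular procedures, $5.3\%$ for step-up procedures, $5.0\%$ for BH and $4.6\%$ for a single cutoff. A step-up rule rejects at least as much as the step-down rule with the same critical values. Yet once the critical values of each are optimised, step-down finds about three times as many signals in this example.

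There are two separate losses. Monotonicity gives up the reduction in noise that the correlation offers. Within regular procedures there is a further cost of adapting to $p$, which the two-stage monotone rule of Theorem \ref{monvalue} avoids. The first loss does not depend on the loadings being equal. The proof of Theorem \ref{mon} applies to any one-factor model with unit null variances and nonzero loadings, with $\sqrt\rho$ replaced by the smallest absolute loading.

Our bounds concern expected additive loss, the criterion that defines ABOS. They are driven by rare values of $Q$ at which very many nulls are rejected together, and they make no claim about control of the false discovery rate. Apart from Theorem \ref{mon}, the lower bounds are asymptotic and require fixed $\rho$ and $\log\delta=o(\log(1/p_+))$. We have not determined the constants for polynomially growing loss ratios or for unequal loadings, although in the second case Corollary \ref{lfc} bounds the constant of the regular class by $\sqrt2$.

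\end{document}
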